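# THE COMPLEXITY OF DETERMINISTIC DIRECT SEARCH FOR CONVEX CONSTRAINED OPTIMIZATION IN FINITE PRECISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic methods which use only function values are studied on Lipschitz convex problems in $n$ variables, with a feasible region in the unit ball and a fixed Slater margin. Precision is limited to $p$ bits, either in the values or in the spacing of the trial points. For $\epsilon\le10^{-3}$ and $p$ between a constant multiple of $\log^2(n/\epsilon)$ and $n/16$, the worst case number of evaluations needed for accuracy $\epsilon$ is shown to be $(n^2/p)\min\{n,\epsilon^{-2}\}$, up to powers of $\log(n/\epsilon)$. At accuracy $n^{-1/2}$ and polylogarithmic precision this is cubic in $n$, whereas randomized methods and exact arithmetic methods are known to be nearly quadratic. The upper bound is attained by a frame based method which evaluates the objective only at strictly feasible points.

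*2020 Mathematics Subject Classification.* Primary: 90C56, 90C60. Secondary: 65K05, 90C25.

*Key words and phrases.* Derivative free, direct search, frames, finite precision, lower bounds, membership oracle.

## 1. Introduction.

This paper determines, up to logarithmic factors, how many function values a deterministic method needs to solve a nonsmooth convex problem in finite precision. The problem is

$$\min f(x)\quad\text{subject to}\quad c_i(x)\le0,\quad i=1,\ldots,q, \tag{1}$$

where $x\in\mathbb R^n$ and all functions are black boxes. Write $c=\max_i c_i$, $\Omega=\{x:c(x)<0\}$ and $f^*=\inf_\Omega f$. Norms are Euclidean, and $\mathbb B$ is the closed unit ball.

**Assumption 1.** The function $c$ is convex and 1-Lipschitz on $\mathbb R^n$, and $\Omega\subseteq\mathbb B$. At some point $c\le-\sigma$, where $\sigma\in(0,1]$ is known. The objective $f$ is convex and 1-Lipschitz on $\Omega$.

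A method may evaluate $c$ anywhere, but $f$ only on $\Omega$. It *solves* (1) to accuracy $\epsilon$ if it returns a point at which it has evaluated $f$, and at which $f\le f^*+\epsilon$. Only evaluations are counted. Two meanings of $p$-bit precision are considered.

- **(P1)** Values are exact, but distinct trial points are at least $2^{-p}$ apart.
- **(P2)** Trial points are arbitrary, but the method must succeed whenever each value is in error by at most $2^{-p}$.

Condition (P1) holds for any method confined to the mesh $2^{-p}\mathbb Z^n$.

The question is prompted by Price's barrier variant [13] of the Nelder Mead method [10]. That method is deterministic, and its theory assumes exact arithmetic and strict differentiability at limit points. Its implementation has a smallest frame size, and it performs well on a mostly nonsmooth test set against competitors which include a stochastic method. What can any deterministic method guarantee without smoothness or exact arithmetic, and is anything lost by not randomizing?

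Earlier results suggest that little is lost. Protasov [14] minimizes a convex function on a known domain deterministically with $O(n^2\log n\log(1/\epsilon))$ exact values. Lee, Sidford and Vempala [8] also use about $n^2$ evaluations, with an unknown feasible region and polynomially small errors, but their method is randomized. Nearly quadratic lower bounds have been proved by Kerger [6] for deterministic methods with exact values, and by Vempala [17] for randomized methods with a membership oracle. Methods which are both deterministic and tolerant of errors have been far slower. They go back to Nemirovski and Yudin [11], whose bound is of order $n^7$ apart from logarithms; see also [4].

It is shown here that determinism, finite precision and a quadratic cost cannot be had together. Let $n$ be large, $\epsilon\le10^{-3}$ and $\log_2(1/\epsilon)\le p\le n/16$. Under either (P1) or (P2), every deterministic method needs at least a constant multiple of

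$$\frac{n^2}{p\log n}\min\left\{\frac{n}{\log n},\frac1{\epsilon^2}\right\} \tag{2}$$

evaluations on some problem satisfying Assumption 1 (Theorem 4.3). For fixed $\sigma$, and $p$ at least a constant multiple of $\log^2(n/\epsilon)$, a frame based method matches (2) up to powers of $\log(n/\epsilon)$ while obeying both restrictions (Theorem 4.1). It also follows that the membership oracle method of [8] cannot be derandomized at polynomial precision without losing a factor of nearly $n$ (Corollary 1).

Several earlier ideas are used. Moving uphill to obtain a cut occurs in the pyramid construction of [11], and the penalized ascent used here is a discrete sup-convolution [7]. Treating variables at separated scales is the idea behind lexicographic differentiation [12]. Resisting oracles which add pieces in phases are due to [11], and the volume arguments are in the spirit of [2, 6]. The floating functions of Section 3.1 are variants of those in [9, 15]. The main new device is a tree of such functions. It allows a resisting oracle to answer about $n^2/p$ queries while no trial point loses more than half the dimensions of its set of possible subgradients.

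Section 2 describes the frame based method, and Section 3 the resisting oracle. The bounds are proved in Section 4, and Section 5 concludes.

## 2. The Frame Based Algorithm.

### 2.1. Frames.

Frame based methods [3, 13] search for a quasi-minimal frame, whose centre is almost as low as the surrounding points. For a smooth function such a frame bounds the gradient. For a nonsmooth function it need not, because the centre may lie on a kink.

The reverse condition is more useful under convexity. Each subgradient $g$ of a convex function $\phi$ at $y$ satisfies $\pm hg_i\le\phi(y\pm he_i)-\phi(y)$. Hence a *quasi-maximal* frame, whose centre is almost as high as the surrounding points, bounds every subgradient at its centre. Such frames are found by ascent on $\phi$ less a quadratic.

The sub-algorithm below is given $\phi$, a mesh point $y\in2^{-p}\mathbb Z^n$ and a radius $r\in(0,1)$. It returns an approximate subgradient $\gamma$. Observed values are denoted by $\tilde\phi$. Put

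$$J=\left\lceil\log_2\frac{\sqrt n}{r}\right\rceil,\qquad K=\min\left\{n,\left\lfloor\frac{p}{2J\log_2(192n/r)}\right\rfloor\right\}. \tag{3}$$

Assume $K\ge1$, and split $\{1,\ldots,n\}$ into $K$ blocks of size at most $\lceil n/K\rceil$.

**Algorithm 1. The ascent sub-algorithm**

1. Set $\rho=r$ and $\gamma=0$. For each block $I$ in turn, and for $w=1,\frac12,\ldots,2^{1-J}$, perform steps 2–4. Then return $\gamma$.
2. Let $h$ be the power of two with $\rho/(12\sqrt n)<h\le\rho/(6\sqrt n)$. For integer vectors $\nu$ supported on $I$, define
$$P(\nu)=\frac{\tilde\phi(y+h\nu)-h\gamma^T\nu}{wh}-\frac{\|\nu\|^2}{8}.$$
Set $\nu=0$ and calculate $P(0)$.
3. Calculate $P$ on the frame $\{\nu\pm e_i:i\in I\}$. If some value exceeds $P(\nu)+\frac18$, move $\nu$ to that point, keep its value, and repeat this step.
4. Replace $y$ by $y+h\nu$, replace $\gamma$ by $\gamma+w\nu/4$, and set $\rho=wh/16$.

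One execution of steps 2–4 is called a *pass*. Smaller blocks need fewer evaluations but more passes, and each pass uses up some precision.

### 2.2. The Outer Method.

Algorithm 1 is applied to $f$ when the current point is safely feasible, and to $c$ otherwise. Its output drives either a subgradient iteration or a centre of gravity iteration.

**Algorithm 2. The constrained method**

1. Set $r=\sigma\epsilon/128$, $z=0$ and $E=\mathbb B$. Rule (a) below has a budget of $\lceil r^{-2}\rceil$ iterations, and rule (b) has $\lceil3n\ln(1/r)\rceil$. Select the rule with the smaller budget.
2. Round $z$ to a nearest mesh point $z'$. If $\tilde c(z')\ge-4r$, set $\phi=c$. Otherwise set $\phi=f$, and record $z'$ and $\tilde f(z')$.
3. Obtain $\gamma$ from Algorithm 1, started at $z'$.
4. (a) Replace $z$ by the projection of $z-r\gamma$ onto $\mathbb B$; or
   (b) replace $E$ by $\{x\in E:\gamma^T(x-z)\le0\}$, and then $z$ by the centroid of $E$.
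5. If the budget is not exhausted, go to step 2. Otherwise return the recorded point with the least observed value.

Centroids are used for brevity. Vaidya's method [16] can replace them when arithmetic cost matters.

## 3. The Resisting Oracle.

The lower bound is constructed in the space of slopes. If the trial point $x_t\in\mathbb B$ is given the value $\alpha_t$, define

$$\ell_t(g)=g^Tx_t-\alpha_t.$$

The affine function with slope $g$ through $(x_s,\alpha_s)$ lies on or below all the data exactly when $\ell_t(g)\le\ell_s(g)$ for all $t$. The aim is to keep the set of such slopes wide for every $s$, up to a small tolerance.

Let $n$ be large and $3\le p\le n/16$. Put

$$D=3p+2,\quad\delta=2^{-D},\quad k=\left\lfloor\frac n{16p}\right\rfloor,\quad M=\left\lfloor\frac n{24\log_2n}\right\rfloor,\quad\eta=n^{-3}.$$

These choices give

$$(k+1)(D+1)\le n/2,\qquad\eta^{2M}\ge2^{-n/4},\qquad6k\eta\le n^{-2}. \tag{4}$$

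Let $\mu$ be Lebesgue measure scaled so that $\mu(\mathbb B)=1$, and let $\kappa_d$ be the volume of the unit ball in $\mathbb R^d$. A *flat* is an affine subspace. The following standard facts are used; see [5] for the first and [1] for the others.

- **(F1)** A closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume (Grünbaum).
- **(F2)** The $d$th root of the volume of parallel $d$-dimensional sections of a bounded convex set is concave where the sections are non-empty (Brunn).
- **(F3)** If a bounded convex set in $\mathbb R^d$ has volume $V$, the mean of its support function over the unit sphere is at least $(V/\kappa_d)^{1/d}$ (Urysohn).
- **(F4)** Let $\zeta\sim N(0,I/n)$. A 1-Lipschitz function of $\zeta$ exceeds its mean by $\tau$ or more with probability at most $e^{-n\tau^2/2}$. Also $\mu\{g\in\mathbb B:|g^Tu|>\tau\}\le2e^{-n\tau^2/2}$ for each unit vector $u$.

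### 3.1. Caps.

Fix a convex body $C=-C\subseteq\mathbb B$ with $\mu(C)\ge\frac12$. Let $\psi$ be a maximum of finitely many affine functions. The *cap* of an affine function $a$ is the convex set

$$\operatorname{cap}(a,\psi)=\{g\in C:a(g)>\psi(g)\}.$$

For $\theta>0$ define the *floating function*

$$\psi^\theta(m)=\sup\{a(m):a\text{ affine},\ \mu(\operatorname{cap}(a,\psi))\le\theta\}.$$

This function is convex and lower semicontinuous, and $\psi^\theta\ge\psi$. It is infinite outside the interior of $C$. Indeed, any such point lies in an open half-space meeting $C$ in measure at most $\theta$, and arbitrarily steep affine functions have their caps in that half-space.

**Proposition 1.**

(a) *Let $A$ be a flat, and let $\ell$ be affine with $\ell\le\psi^\theta$ on $A$. Then there is an affine $a$ such that $a\ge\ell-\delta$ on $A$ and $\mu(\operatorname{cap}(a,\psi))\le e\theta$.*

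(b) *If $\psi^\theta(m)<\beta<\infty$, there is an affine $b$ with $b(m)=\beta$ whose cap has centroid $m$ and measure greater than $\theta$.*

**Proof.** For (a), consider the sets

$$\{g:\psi^\theta(g)\le\ell(g)-\delta-\tau\operatorname{dist}(g,A)\},\qquad\tau>0.$$

They are compact, they decrease as $\tau$ increases, and their intersection is empty. So one of them is empty. For that $\tau$, the separation theorem gives an affine $a$ lying between the finite concave function on the right and the convex function $\psi^\theta$. In particular $a\ge\ell-\delta$ on $A$.

Suppose the cap of $a$ has measure greater than $e\theta$. Then so does $Q=\operatorname{cap}(a-\varepsilon,\psi)$ for some $\varepsilon>0$. Let $m$ be the centroid of $Q$. If $a'$ is affine and $a'(m)\ge a(m)-\varepsilon$, then (F1) gives $a'\ge a-\varepsilon>\psi$ on a subset of $Q$ of measure greater than $\theta$. Hence $\psi^\theta(m)\le a(m)-\varepsilon$, which contradicts $a\le\psi^\theta$.

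For (b), the point $m$ is interior to $C$. Thus

$$\xi\mapsto\int_C\left[\beta+\xi^T(g-m)-\psi(g)\right]_+d\mu(g)$$

is continuous and coercive. Take a minimizer $\xi$, and put $b(g)=\beta+\xi^T(g-m)$. The cap of $b$ has measure greater than $\theta$ because $b(m)>\psi^\theta(m)$. The concave function $b-\psi$ is therefore positive somewhere, so its zero set is null. The integral is then differentiable at $\xi$, and its gradient $\int_{\operatorname{cap}(b,\psi)}(g-m)\,d\mu$ vanishes. $\square$

### 3.2. The Tree.

The oracle maintains a finite rooted tree. Each node $v$ has a depth $d_v$, an integer *generation* $\lambda_v$, a flat $A_v$, and a polyhedral convex function $\psi_v\ge0$. The parent of $v$ is written $\pi(v)$.

Initially there are two nodes, both with generation $0$ and flat $\mathbb R^n$. The root has depth $0$ and the function $\psi\equiv1$, which never changes. Its child $v_1$ has the function $\psi\equiv0$.

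Trial points are answered in $M$ *epochs* of $k$ points each. Each point may depend on all previous answers, including those in its own epoch.

**Algorithm 3. Epoch $j$ of the resisting oracle**

1. For each non-root node set $\theta_v=\eta^{2j-d_v}$ and $\Psi_v=\psi_v^{\theta_v}$.
2. Answer each of the next $k$ trial points $x_t$ with
$$\alpha_t=\max_{v\ne\text{root}}\ \max_{m\in A_v}\left\{m^Tx_t-\Psi_v(m)\right\}.$$
Thus $\ell_t\le\Psi_v$ on $A_v$ for every non-root $v$.
3. For each such $t$ and $v$, take $a_{tv}$ from Proposition 1(a), applied to $\ell_t$, $A_v$, $\psi_v$ and $\theta_v$. Working down from the root, where $\psi^+\equiv1$, set
$$\psi_v^+=\max\left\{\psi_v,\ \max_ta_{tv},\ \psi^+_{\pi(v)}-2^{-\lambda_v}\right\}.$$
4. For each index $s$ in this epoch, let $(v,m)$ attain the maximum defining $\alpha_s$, so that $\ell_s(m)=\Psi_v(m)$. Take $b_s$ from Proposition 1(b) with $\beta=\ell_s(m)+\delta$. Put $Q_s=\operatorname{cap}(b_s,\psi_v)$ and
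$$W_s=\{g\in A_v:b_s(g)=b_s(m),\text{ and }\ell_t(g)=\ell_t(m)\text{ for all }t\text{ in this epoch}\}.$$
If $\lambda_v<D$, add a child $v'$ to $\pi(v)$, and a child $v''$ to $v'$. Both have flat $W_s$ and generation $\lambda_v+1$. Their functions are
$$\psi_{v''}=\max\left\{\psi_v,\ b_s,\ \psi^+_{\pi(v)}-2^{-\lambda_v}\right\},\qquad\psi_{v'}=\psi_{v''}+2^{-\lambda_v-1}.$$
5. At each node which existed in step 1, replace $\psi_v$ by $\psi_v^+$.

Since $\ell_t(m)\le\Psi_v(m)=\ell_s(m)$ in step 4, the flat $W_s$ has the property that

$$\ell_t\le\ell_s=b_s-\delta\quad\text{on }W_s,\quad\text{for all }t\text{ in the epoch of }s. \tag{5}$$

Thus all the queries in one epoch are accommodated by giving up at most $k+1$ dimensions. The tree stops these losses from accumulating over all $M$ epochs. Each loss halves the permitted gap between a node's function and that of its parent. After $D$ halvings the gap is below the available precision, and the parent can stand in for the node.

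## 4. Complexity Results.

### 4.1. The Upper Bound.

**Proposition 2.** *Let $\phi$ be convex and 1-Lipschitz on a neighbourhood of the ball of radius $r$ about the starting point. Suppose its values are observed with errors at most $2^{-p}$. Then Algorithm 1 uses at most $35Jn\lceil n/K\rceil$ evaluations, all at mesh points in that ball. Its final point $y$ lies in the ball, and $\|\gamma-g\|\le r$ for every $g\in\partial\phi(y)$.*

**Proof.** Always $w\ge r/\sqrt n$, so a pass multiplies $\rho$ by at least $r/(192n)$. There are $KJ$ passes, and (3) gives $wh/16\ge2^{-p}$ in each of them. Hence $h$ is a multiple of $2^{-p}$, and errors alter any difference of two $P$ values by at most $\frac18$.

We claim that at the start of a pass

$$|g_i-\gamma_i|\le w\quad\text{for all }i\in I,\ \|x-y\|\le\rho,\ g\in\partial\phi(x). \tag{6}$$

This holds in the first pass of each block, where $w=1$ and $\gamma_i=0$ for $i\in I$. Assume it holds for the current pass.

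Points $y+h\nu$ with $\|\nu\|_\infty\le5$ lie within $\rho$ of $y$. Among these points, a move increasing $|\nu_i|$ from $a$ to $a+1$ raises $P$ by at most $\frac98-\frac{2a+1}8$. It can be accepted only if $a\le3$. Hence all frame centres have $\|\nu\|_\infty\le4$, and all frame points lie in the ball in (6). Moreover

$$P(\nu)-P(0)\le\sum_{i\in I}\left(|\nu_i|-\frac{\nu_i^2}8\right)+\frac18\le2|I|+\frac18.$$

So there are at most $16|I|$ moves, and at most $35|I|^2$ evaluations in the pass.

Let $y'=y+h\nu$ be the final frame centre. If $\|x-y'\|\le wh/16$ and $g\in\partial\phi(x)$, convexity and the Lipschitz bound give

$$\pm hg_i\le\phi(y'\pm he_i)-\phi(y')+wh/8.$$

The final frame is quasi-maximal. Allowing for errors, this means

$$\phi(y'\pm he_i)-\phi(y')\le\pm h\gamma_i+wh\left(\pm\frac{\nu_i}4+\frac38\right),\qquad i\in I.$$

Together these give $|g_i-\gamma_i-w\nu_i/4|\le w/2$. This is (6) after step 4, with $w$ halved.

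Each new ball lies in the previous one, so the bounds for completed blocks persist. At the end every coordinate is in error by at most $2^{-J}\le r/\sqrt n$. $\square$

**Theorem 4.1.** *Let Assumption 1 hold, let $0<\epsilon\le1$, and put $L=\log_2(2n/(\sigma\epsilon))$. There is an absolute constant $C_0$ such that, if $p\ge C_0L^2$, Algorithm 2 solves (1) to accuracy $\epsilon$ in*

$$O\left(\left(nL+\frac{n^2L^3}{p}\right)\min\left\{nL,\frac1{\sigma^2\epsilon^2}\right\}\right)$$

*evaluations. All trial points lie in $2^{-p}\mathbb Z^n$, all values may be in error by $2^{-p}$, and $f$ is evaluated only on $\Omega$.*

**Proof.** For a suitable $C_0$, equation (3) gives $K\ge1$, $\sqrt n\,2^{-p}\le r$ and $\lceil n/K\rceil=O(1+nL^2/p)$. If $\phi=f$ in step 2, then $c(z')<-3r$, so the ball of radius $2r$ about $z'$ lies in $\Omega$. Proposition 2 therefore applies, and gives the evaluation count.

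Take a point of $\Omega$ with $f\le f^*+\epsilon/4$, and move it a fraction $\epsilon/8$ of the way towards a point with $c\le-\sigma$. The resulting point $\hat x$ satisfies $c(\hat x)\le-16r$ and $f(\hat x)\le f^*+\epsilon/2$. If some recorded point has $f(z')<f(\hat x)+11r$, then the returned point has value at most $f(\hat x)+13r\le f^*+\epsilon$.

Suppose no recorded point has this property. Then $\phi(z')\ge\phi(\hat x)+11r$ in every iteration; when $\phi=c$ this follows from $c(z')\ge-5r$. With $y$ and $g$ as in Proposition 2,

$$\gamma^T(\hat x-z)\le g^T(\hat x-y)+\|y-z\|+2r\le\phi(\hat x)-\phi(z')+5r\le-6r.$$

Also $\|\gamma\|\le2$. Under rule (a), $\|z-\hat x\|^2$ starts at no more than $1$ and falls by at least $8r^2$ per iteration. Under rule (b), $E$ always contains the ball of radius $2r$ about $\hat x$, while (F1) multiplies its volume by at most $1-1/e$ per iteration. Either case gives a contradiction within the budget. $\square$

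### 4.2. One Run of the Resisting Oracle.

**Proposition 3.** *Algorithm 3 is well defined, and every $\alpha_t$ is non-negative. The following hold at the start of epoch $j$, and also at the end of the run with $j=M+1$.*

(i) *Every node has $d_v\le j$, $\lambda_v\le D$ and $\operatorname{codim}A_v\le(k+1)\lambda_v$.*

(ii) *Every non-root node has $A_v\subseteq A_{\pi(v)}$ and $\psi_{\pi(v)}\le\psi_v+2^{-\lambda_v}$.*

(iii) *For every node $v$ and every earlier index $t$, $\ell_t\le\psi_v+\delta$ on $A_v\cap C$.*

*Furthermore, if $v$ exists at the start of epoch $j$, then*

$$\mu\{g\in C:\psi_v(g)\text{ changes in epoch }j\text{ or later}\}\le3k\eta^{2j-d_v}. \tag{7}$$

**Proof.** The proof is by induction on the epochs. Statements (i)–(iii) hold initially.

By (ii), a value $\psi_v(g)$ with $g\in C$ changes in step 3 only if $g$ lies in some $\operatorname{cap}(a_{tv},\psi_v)$, or if $\psi_{\pi(v)}(g)$ changes. So in epoch $j'$ the changes at $v$ are confined to a set of measure at most $ek\sum_{d\le d_v}\eta^{2j'-d}$. Summing the geometric series gives (7) over all epochs completed so far.

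In particular $\psi_{v_1}$ vanishes on $C$ outside a set of measure $3k\eta$. An affine function which is positive at the origin is positive on at least half of $C$. Its cap over $\psi_{v_1}$ therefore has measure at least $\frac14-3k\eta>\theta_{v_1}$. Hence $\Psi_{v_1}(0)\le0$. Each $\Psi_v$ is non-negative, lower semicontinuous and infinite outside $C$. It follows that the maximum in step 2 is attained and is non-negative.

Non-negativity gives $\ell_t\le1$ on $C$, which is (iii) at the root. At the other old nodes, (ii) and (iii) are preserved by the definition of $\psi_v^+$.

The new nodes $v'$ and $v''$ have depths $d_v$ and $d_v+1$. Their flat lies in $A_v$ and has at most $k+1$ further equations, giving (i). For (ii),

$$\psi^+_{\pi(v)}\le\psi_{v''}+2^{-\lambda_v}=\psi_{v'}+2^{-\lambda_v-1},\qquad\psi_{v'}=\psi_{v''}+2^{-\lambda_v-1}.$$

Finally, both new functions are at least $\max\{\psi_v,b_s\}$. So (iii) is inherited from $v$ for earlier epochs, and follows from (5) for the current one. $\square$

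**Theorem 4.2.** *After the $Mk$ trial points of a run have been answered, the following hold.*

(a) *The set of $g\in C$ with $\ell_t(g)>\delta$ for some $t$ has measure at most $3k\eta$.*

(b) *For each index $s$ there is a set $G_s\subseteq C$ on which $\ell_s\ge-2\delta$, and $\ell_t\le\ell_s+3\delta$ for all $t$. If $\zeta\sim N(0,I/n)$, then with probability at least $1-e^{-n/800}$ some $g\in G_s$ has $g^T\zeta\le-\frac1{10}$.*

**Proof.** Part (a) follows from (iii) and (7) at the node $v_1$.

For (b), let $s$ belong to epoch $j$. Let $v$, $m$, $\psi_v$ and $\theta=\eta^{2j-d_v}$ be as in step 4 of that epoch. Put $u=v''$ if $\lambda_v<D$, and $u=\pi(v)$ otherwise. In both cases $W_s\subseteq A_u$. Let $\bar\psi$ be the function at $u$ at the end of the run, and define the convex sets

$$R=\{g\in Q_s:\bar\psi(g)\le b_s(g)+\delta\},\qquad G_s=R\cap W_s.$$

On $G_s$, statement (iii) and equation (5) give $\ell_t\le\bar\psi+\delta\le\ell_s+3\delta$ for all $t$. They also give $0\le\bar\psi\le\ell_s+2\delta$. It remains to show that $G_s$ is wide.

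First, $R$ is almost all of $Q_s$. At the start of epoch $j$, statement (ii) gives

$$\psi_{\pi(v)}-2^{-\lambda_v}\le\psi_v<b_s\quad\text{on }Q_s.$$

By (7), the function at $\pi(v)$ changes thereafter only on a set of measure at most $3k\eta\theta$. If $\lambda_v=D$, every point of $Q_s$ outside that set lies in $R$. If $\lambda_v<D$, then $\psi_{v''}=b_s$ at every such point when $v''$ is created. By (7), later changes at $v''$ affect measure at most $3k\eta^{2(j+1)-(d_v+1)}=3k\eta\theta$. In both cases

$$\mu(Q_s\setminus R)\le6k\eta\theta.$$

The set $Q_s$ has centroid $m$ and measure greater than $\theta\ge\eta^{2M}$. By (F1) and (4), every closed half-space $H$ containing $m$ satisfies

$$\mu(R\cap H)\ge\left(e^{-1}-6k\eta\right)\theta\ge2^{-n/2}. \tag{8}$$

Second, the section of $R$ by $W_s$ is large. This flat contains $m$, and its codimension $d$ is at most $(k+1)(D+1)\le n/2$. For $z$ orthogonal to $W_s$, let $S(z)$ be the $(n-d)$-dimensional volume of $R\cap(W_s+z)$. Suppose $d\ge1$. By (F2), the set $\{z:S(z)>S(0)\}$ is convex. It omits the origin, so $S\le S(0)$ on some open half-space whose boundary contains the origin. Also $S$ vanishes outside a $d$-dimensional ball of radius one. Integrating over this half-space and using (8) gives

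$$S(0)\kappa_d\ge2^{-n/2}\kappa_n.$$

For $d=0$ this is immediate from (8). The product of the unit balls of $\mathbb R^d$ and $\mathbb R^{n-d}$ lies in $\sqrt2\,\mathbb B$, so $\kappa_d\kappa_{n-d}\le2^{n/2}\kappa_n$. Therefore

$$S(0)\ge2^{-n}\kappa_{n-d}\ge4^{-(n-d)}\kappa_{n-d}.$$

Third, the component of $\zeta$ parallel to $W_s$ has expected length at least $\sqrt{(n-d-1)/n}\ge0.6$. By (F3), the expectation of $\sup_{g\in G_s}(-g^T\zeta)$ is at least $0.15$. This supremum is 1-Lipschitz in $\zeta$. By (F4), it exceeds $0.1$ with probability at least $1-e^{-n/800}$. $\square$

### 4.3. The Main Lower Bound.

One run hides one direction of descent. Part (a) of Theorem 4.2 leaves room to start afresh, so many runs can be made in succession. Let $0<\epsilon\le10^{-3}$ and $\log_2(1/\epsilon)\le p\le n/16$. Put

$$N=\left\lfloor\min\left\{\frac n{12000\ln n},\frac1{(1000\epsilon)^2}\right\}\right\rfloor,\qquad T=NMk.$$

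For large $n$, $T$ is at least a constant multiple of (2), and $2T\le n^3$.

**Proposition 4.** *Let $n$ be sufficiently large. Any $T$ adaptively chosen points $x_t\in\mathbb B$ can be answered with values $y_t\ge0$ so that, at the end, some convex, 1-Lipschitz, polyhedral function $f$ satisfies*

$$y_t\le f(x_t)\le y_t+2^{-3p}\ \text{ for all }t,\qquad f(x)\le\|x\|+\epsilon\ \text{ for all }x,\qquad\min_{\mathbb B}f\le-9\epsilon.$$

**Proof.** Divide the trial points into $N$ phases of $Mk$ points. Start with $C_1=\mathbb B$ and $Z_0=0$. In phase $i$ a fresh run of Algorithm 3 is made with $C=C_i$, giving numbers $\alpha_t$.

At the end of the phase a vector $\zeta_i$ is chosen, as described below. For each index $s$ in the phase, a slope $g_s\in G_s$ is chosen with $g_s^T\zeta_i\le-\frac1{10}$. These define affine pieces

$$F_s(x)=\alpha_s+g_s^T(x-x_s)=g_s^Tx-\ell_s(g_s).$$

The answer $y_t$ is the largest of $\alpha_t$ and the values $F_s(x_t)$ from earlier phases. Put $Z_i=Z_{i-1}+\zeta_i$ and

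$$C_{i+1}=\left\{g\in C_i:|g^TZ_i|\le\tfrac1{20},\text{ and }|g^Tx_t|\le\alpha_t+\delta\text{ for all }t\text{ in phase }i\right\}.$$

Finally, $f$ is the maximum of all $T$ pieces.

*Choice of $\zeta_i$.* Let $\Lambda=n/(20N)$. Let $U_i$ be the sum of $\exp(\Lambda g_s^TZ_i)$ over the indices in phases $1,\ldots,i$, with $U_0=0$. Suppose that $\|Z_{i-1}\|^2\le4(i-1)$, and consider $\zeta\sim N(0,I/n)$. By Theorem 4.2 and (F4), the following hold together with probability at least $1-1/n$:

- every $G_s$ in phase $i$ contains a slope with $g^T\zeta\le-\frac1{10}$;
- $\|\zeta\|^2\le2$ and $Z_{i-1}^T\zeta\le1$.

Summed over earlier phases, $\exp(\Lambda g_s^T(Z_{i-1}+\zeta))$ has expectation at most $e^{\Lambda^2/(2n)}U_{i-1}$. Choose $\zeta_i$ to have the listed properties, with this sum at most $(1-1/n)^{-1}e^{\Lambda^2/(2n)}U_{i-1}$. Then $\|Z_i\|^2\le4i$. Each new slope lies in $C_i$, and so has $g_s^TZ_i\le-\frac1{20}$. Hence

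$$U_i\le(1-1/n)^{-1}e^{\Lambda^2/(2n)}U_{i-1}+Mk\,e^{-\Lambda/20}. \tag{9}$$

By Theorem 4.2(a), the symmetry of $C_i$ and (F4),

$$\mu(C_i\setminus C_{i+1})\le6k\eta+2e^{-n/(3200N)}\le n^{-2}+2n^{-3}.$$

So every $C_i$ is a symmetric convex body of measure at least $\frac12$, as Algorithm 3 requires.

*Consistency.* Theorem 4.2(b) gives

$$F_s(x)\le g_s^Tx+2\delta\quad\text{for all }x. \tag{10}$$

In particular $f(x)\le\|x\|+\epsilon$. Fix $t$. If $s$ is in the same phase, Theorem 4.2(b) gives $F_s(x_t)\le\alpha_t+3\delta$. If $s$ is in a later phase, the same bound follows from (10), since $g_s^Tx_t\le\alpha_t+\delta$. Earlier pieces are included in $y_t$, and $F_t(x_t)=\alpha_t$. Thus $y_t\le f(x_t)\le y_t+3\delta$, where $3\delta\le2^{-3p}$.

*The minimum.* Iterating (9) yields

$$U_N\le2T\exp\left(\frac{N\Lambda^2}{2n}-\frac\Lambda{20}\right)\le n^3e^{-\Lambda/40}.$$

Since $\Lambda\ge600\ln n$, every slope satisfies $g_s^TZ_N\le\frac1{200}-\frac1{40}=-\frac1{50}$. The point $Z_N/(2\sqrt N)$ lies in $\mathbb B$. By (10), the value of $f$ there is at most $-1/(100\sqrt N)+2\delta\le-9\epsilon$. $\square$

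**Theorem 4.3.** *There are absolute constants $n_0$ and $c_0>0$ with the following property. Let $n\ge n_0$, $0<\epsilon\le10^{-3}$ and $\log_2(1/\epsilon)\le p\le n/16$. Suppose a deterministic method, subject to either (P1) or (P2), solves every problem satisfying Assumption 1 to accuracy $\epsilon$. Then on some such problem it evaluates $f$ at least*

$$c_0\,\frac{n^2}{p\log n}\min\left\{\frac n{\log n},\frac1{\epsilon^2}\right\}$$

*times. The problem can be taken to have a polyhedral objective and the single known constraint $\|x\|-1\le0$.*

**Proof.** Suppose the method never evaluates $f$ more than $T$ times on problems of this form.

Under (P2), answer its requests using Proposition 4, and add arbitrary trial points if it stops early. The answers are legitimate for the resulting $f$. The returned point has $f\ge0$, whereas $f^*\le-9\epsilon$. This is a contradiction.

Under (P1), it may be assumed that no point is evaluated twice. Put $h=2^{-p}$, and report $\frac12(y_t+h\|x_t\|^2)$ in place of $y_t$. Interrupt the method if it requests more than $T$ values or a point it is not allowed to use. Complete the construction of $f$ with arbitrary points if necessary. Choose $\xi_t\in\partial f(x_t)$, and set

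$$\hat f(x)=\tfrac12\max_t\left\{y_t+\xi_t^T(x-x_t)+h\|x\|^2-h\|x-x_t\|^2\right\},$$

where $t$ ranges over the method's answered requests. Each expression in braces is affine, with slope of norm at most $1+2h$. So $\hat f$ is convex, polyhedral and 1-Lipschitz.

The $t$th expression is at most $f(x)+h\|x\|^2-h\|x-x_t\|^2$. At $x=x_s$ with $s\ne t$ this is at most $y_s+h\|x_s\|^2$, because $f(x_s)\le y_s+h^3$ and $\|x_s-x_t\|\ge h$. The $s$th expression equals that value. Hence every reported value is the exact value of $\hat f$.

The simulated run is therefore the method's true run on $\hat f$, and no interruption can have occurred. The returned point has $\hat f\ge0$, while $\min_{\mathbb B}\hat f\le\frac12(-9\epsilon+h)\le-4\epsilon$. This is again a contradiction. $\square$

Theorems 4.1 and 4.3 together give the estimate stated in the abstract. With $\epsilon=n^{-1/2}$, Theorem 4.3 also shows that a deterministic method using $n^2\log^{O(1)}n$ evaluations needs at least $n/\log^{O(1)}n$ bits of precision. This applies, in particular, to any implementation of the method in [14] which retains its guarantee.

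### 4.4. Remarks on Membership Oracles.

Sometimes a constraint reports only whether a point is feasible. A *weak membership oracle* of tolerance $\tau$ for a convex body $X$ is the usual finite precision model of this [4]. Given a point, it asserts either that the point is within $\tau$ of $X$, or that the ball of radius $\tau$ about the point is not contained in $X$.

**Corollary 1.** *Let $n$, $\epsilon$ and $p$ be as in Theorem 4.3. Consider convex bodies $X\subset\mathbb R^{n+1}$ lying between known concentric balls of radii $\frac12$ and $5$, given by a weak membership oracle of tolerance $2^{-p}$. Suppose a deterministic method always finds a point within $\epsilon$ of $X$ whose last coordinate exceeds its minimum on $X$ by at most $\epsilon$. Then in the worst case the number of oracle calls is at least a constant multiple of (2).*

**Proof.** With $f$ from Proposition 4, take

$$X=\{(x,z):x\in\mathbb B,\ f(x)\le z\le3\}.$$

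Since $-2\le f\le1+\epsilon$ on $\mathbb B$, this body lies between the two balls centred at $(0,2)$. Reject a query $(x,z)$ if $x\notin\mathbb B$ or $z>3$. Otherwise obtain the next answer $y_t$ at $x$, and accept the query exactly when $z\ge y_t$. These replies are legitimate for $X$.

Suppose the method stops after fewer than $T$ calls and returns $(x,z)$. Submit the projection $x'$ of $x$ onto $\mathbb B$ as one more trial point. Then $f(x')\ge0$. The method's guarantee gives $f(x')\le z+2\epsilon\le\min_{\mathbb B}f+3\epsilon<0$, which is a contradiction. $\square$

At accuracy $n^{-1/2}$ and any polynomially small tolerance, at least a constant multiple of $n^3/\log^3n$ calls is therefore needed. The randomized method of [8] needs only $n^2\log^{O(1)}n$ calls at a suitable polynomial tolerance.

## 5. Conclusion.

The worst case cost of deterministic direct search on Lipschitz convex problems with a fixed Slater margin has been found up to logarithmic factors. The result covers precisions from order $\log^2(n/\epsilon)$ bits up to $n/16$ bits. Throughout this range, the product of the number of evaluations and the number of bits is about $n^2\min\{n,\epsilon^{-2}\}$. Quasi-maximal frames attain this cost using only strictly feasible objective evaluations.

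The constants have not been optimized, and no claim is made about performance in small dimensions. The exact logarithmic factors remain open, as does the question of whether the upper bound can be attained with only $O(\log(n/\epsilon))$ bits.
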